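# Minimax Rates for Nonparametric Transfer Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a source study of size $N$ can improve estimation of the average causal effect in a target study of size $n$ when the nuisance models are nonparametric. The source propensity score and outcome regression have Hölder smoothness $\beta$ and $\alpha$ in $d$ covariates. Their differences from the target have smoothness $b\ge\beta$ and $a\ge\alpha$, and involve only $s$ and $s'$ unknown covariates. Over all covariate laws with a bounded density ratio, the minimax error is, up to logarithms,
$$n^{-1/2}+\big(n^{-b/s}+N^{-\beta/d}\big)\big(n^{-a/s'}+N^{-\alpha/d}\big).$$
One polynomial-time estimator attains this rate without knowing the smoothness or the sparsity. It gives valid Wald intervals whenever the second term is polynomially smaller than the first. We also characterize the risk for individual pairs of covariate laws, including sources that miss part of the target population. In contrast to regression, even a bounded covariate shift can change the minimax exponent.

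## 1 Introduction

An observational study is often too small to adjust flexibly for its confounders, while a larger study of the same treatment exists elsewhere. The two studies may differ in their patients, treatment rules and causal effects. Transfer Causal Learning (TCL) therefore transfers only the nuisance models, namely the propensity score (PS) and the outcome regression (OR). The average causal effect (ACE) is then evaluated on the target data. We ask what the best procedure of any kind can gain from such a source.

### 1.1 Motivating problem

Wei et al. (2023) study vasopressor therapy at two trauma centers whose fitted treatment rules differ in 6 of 34 covariates. Their $\ell_1$-TCL method fits the nuisance models on the source and estimates a sparse correction on the target. For generalized linear models, they bound its error by $O(s\sqrt{\log d/n})$ when $N\gg nd^2$.

They propose nonparametric transfer as a direction for future work. They also identify three difficulties: quantifying uncertainty, choosing hyperparameters without counterfactuals, and deciding whether a source is useful. We address these questions when each nuisance function is nonparametric and its change between studies is sparse, smooth, or both.

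### 1.2 Literature

Source fitting followed by target correction is well understood for prediction, both in sparse models (Bastani, 2021) and in nonparametric regression (Cai and Pu, 2024; Lin and Reimherr, 2024). Kpotufe and Martinet (2021) and Schmidt-Hieber and Zamolodtchikov (2024) describe covariate shift through the masses of small balls. Künzel et al. (2018) and Kim et al. (2025) transfer conditional causal effects.

The closest work we know is Shirota (2026). It obtains minimax rates for a target average when two treatment effects share a rough component and differ by a smoother one. Its setting is a one-dimensional benchmark in which treated target units become rare near a boundary. Our problem is multivariate confounding, with both the PS and the OR transferred.

In a single study, higher-order influence functions improve on the usual product of nuisance estimation errors (Robins et al., 2008). They give root-$n$ inference for $\alpha+\beta>d/2$ without smoothness of the covariate density (Liu et al., 2017). Gu et al. (2026) give related improvements for black-box models.

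We borrow three ideas:

- fitting undersmoothed nuisances on separate samples (Newey and Robins, 2018; McClean et al., 2024);
- expanding an inverse Gram matrix in independent factors (Liu et al., 2017);
- matching moments of unknown cell masses (Wu and Yang, 2019; Zeng et al., 2024).

Hou and Li (2026) use a two-scale construction under rough design for a different problem, the pointwise conditional effect in one study.

### 1.3 Contribution

Theorem 1 gives the minimax rate for all smoothness and sparsity levels. Theorem 2 gives confidence intervals. Theorem 3 replaces powers of the sample sizes by nearest-neighbor distances, and so measures the value of a particular source.

The main new ingredient of the upper bound is a correction step through which the sampling noise of the source fit passes without becoming bias. The main new ingredient of the lower bound is a nested moment-matching prior that hides a perturbation from both studies at their different resolutions.

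### 1.4 Notations

Subscripts $S$ and $T$ denote the source and the target. We write $\ell=\log n$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The set $B(x,r)$ is a closed sup-norm ball. Positive constants $c,C$ depend only on the fixed model parameters, and $n$ is sufficiently large throughout.

The class $\mathcal H^u$ contains the functions on $\mathbb R^d$ whose derivatives up to order $\lceil u\rceil-1$ are bounded by a fixed $L$, with the top derivatives $L$-Hölder of order $u-\lceil u\rceil+1$. Its subclass $\mathcal H^u_s$ contains those that depend on at most $s$ coordinates.

## 2 Methodology

### 2.1 Background

An observation is $(X,Z,Y)$, with $X\in[0,1]^d$, $Z\in\{0,1\}$ and $Y=Y_Z$. We assume $|Y_0|,|Y_1|\le1$ and $(Y_0,Y_1)\perp Z\mid X$. The estimand is $\tau=\mathbb E_T[Y_1-Y_0]$.

Fix an arm $z$, which we usually suppress, and put
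$$D=1\{Z=z\},\quad e(x)=\mathbb E[D\mid X=x],\quad o=1/e-1,\quad m(x)=\mathbb E[Y_z\mid X=x].$$
The doubly robust summand is $\Phi_z(o,m)=m(X)+D\{1+o(X)\}\{Y-m(X)\}$. For fixed functions $\hat o,\hat m$,
$$\mathbb E_T\Phi_z(\hat o,\hat m)-\mathbb E_TY_z=-\int e_T(\hat o-o_T)(\hat m-m_T)\,dP_T,\tag{1}$$
where $P_T$ is the target covariate law. Let $\varphi=\Phi_1-\Phi_0-\tau$ at the true nuisances. Its variance is the nonparametric efficiency bound for the target study (Hahn, 1998).

### 2.2 Problem setup

We observe independent i.i.d. samples of sizes $n$ and $N$, where $n\le N\le n^{C_0}$ and $d,C_0$ are fixed. On the cube, both domains satisfy $|m|\le1$ and $e_0\le e\le1-e_0$, for a known $e_0\in(0,1/2)$.

**Assumption 1 (transferability).** For some $b\ge\beta>0$, $a\ge\alpha>0$ and $1\le s,s'\le d$, both arms satisfy
$$\log o_S\in\mathcal H^\beta,\quad \log(o_T/o_S)\in\mathcal H^b_s,\quad m_S\in\mathcal H^\alpha,\quad m_T-m_S\in\mathcal H^a_{s'}.$$

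The PS difference is thus measured on the logit scale, as in logistic $\ell_1$-TCL. Taking $(a,s')=(\alpha,d)$ describes unrelated outcome models, so that only the PS is transferred.

**Assumption 2 (coverage).** $P_T\le\kappa P_S$ for a fixed $\kappa\ge6$.

The covariate laws are otherwise arbitrary and unknown. They need not have densities.

### 2.3 Proposed method

By (1), what matters is mainly the bias of each nuisance estimate, since independent local noise averages out. We therefore fit both steps at nearly the finest resolution the data allow.

**Estimating equations.** Each step estimates a function $f$ from an equation $\mathbb E[U-Vf(X)\mid X]=0$. In the last two rows, the equation is exact when the source fit is exact.

| Step | Data | $f$ | $U$ | $V$ |
|---|---|---|---|---|
| Rough estimation, PS | source | $o_S$ | $1-D$ | $D$ |
| Rough estimation, OR | source | $m_S$ | $DY$ | $D$ |
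| Bias correction, PS | target | $o_T/o_S$ | $1-D$ | $D\hat o_S(X)$ |
| Bias correction, OR | target | $m_T-m_S$ | $D\{Y-\hat m_S(X)\}$ | $D$ |

**Features.** For each nonempty $I\subset\{1,\dots,d\}$ and each integer $j\ge0$ with $2^{j|I|}\le N$, form the block
$$(2^{j+1}+1)^{-|I|/2}\big(\cos(\pi k^\top x_I/2),\ \sin(\pi k^\top x_I/2)\big)_{k\in\mathbb Z^I,\ \|k\|_\infty\le2^j}.$$
Concatenate these $O(\ell)$ blocks and divide by the square root of their number. The resulting vector $\phi(x)$ has norm one and dimension $O(N)$.

**Solver.** Use batches of size $n_0=\lfloor N/\ell^5\rfloor$ and $\lambda=\lambda_S=\ell^{14}/N$ in the source. Use $n_0=\lfloor n/\ell^5\rfloor$ and $\lambda=\lambda_T=\ell^{14}/n$ in the target. One pilot batch per domain gives $\hat\Sigma$, the average of $\phi\phi^\top$. Starting from $\vartheta_0=0$, take $J=\lceil\ell^2\rceil$ steps of size $\gamma=e_0/5$:
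$$\vartheta_j=\vartheta_{j-1}+\gamma(\hat\Sigma+\lambda I)^{-1}\Big[\frac1{n_0}\sum_{i\in\text{batch }j}\phi(X_i)\{U_i-V_i\phi(X_i)^\top\vartheta_{j-1}\}-\lambda\vartheta_{j-1}\Big].\tag{2}$$
Every step uses a fresh batch. Every correction step also uses a **fresh source fit**.

The output is $\phi^\top\vartheta_J$, clipped to $[e_0/2,2/e_0]$ when $f=o_S$ and to $[-2e_0^{-2},2e_0^{-2}]$ otherwise.

**Plug-in estimation.** Multiply the PS correction by one more fresh $\hat o_S$ to obtain $\hat o$. Add the OR correction to a fresh $\hat m_S$ to obtain $\hat m$. Both arms together use $1+4J(J+1)$ source batches and an $O(\ell^{-3})$ fraction of the target sample.

Let $\hat\tau$ and $\hat\sigma^2$ be the sample mean and variance of $\Phi_1-\Phi_0$, evaluated at these fits on the remaining target observations.

## 3 Theoretical Analysis

**Main theoretical results.** Let $\mathcal R=\inf_{\tilde\tau}\sup\mathbb E|\tilde\tau-\tau|$ be the minimax risk under Assumptions 1 and 2, and put
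$$\Psi=\big(n^{-b/s}+N^{-\beta/d}\big)\big(n^{-a/s'}+N^{-\alpha/d}\big).$$

**Theorem 1 (minimax rate).**
$$c\big(n^{-1/2}+\ell^{-C}\Psi\big)\le\mathcal R\le\sup\mathbb E|\hat\tau-\tau|\le C\big(n^{-1/2}+\ell^{C}\Psi\big).$$

The upper bound follows from a guarantee that holds for any features. Define
$$\mathcal A(f,\lambda)=\min_\vartheta\Big\{\sup_{x\in[0,1]^d}|f(x)-\phi(x)^\top\vartheta|+\sqrt\lambda\,|\vartheta|\Big\}.$$
With $\omega=\ell^3/\sqrt n$, put
$$\epsilon_{\rm PS}=\omega+\max_z\{\mathcal A(o_S,\lambda_S)+\mathcal A(o_T/o_S,\lambda_T)\},$$
$$\epsilon_{\rm OR}=\omega+\max_z\{\mathcal A(m_S,\lambda_S)+\mathcal A(m_T-m_S,\lambda_T)\}.$$

**Theorem 2 (expansion and confidence intervals).** Under Assumption 2, for any feature map with $|\phi|\le1$ and dimension at most $n^{C_0+1}$,
$$\mathbb E\Big|\hat\tau-\tau-\frac1n\sum_{i=1}^n\varphi_i\Big|\le C\Big(\epsilon_{\rm PS}\,\epsilon_{\rm OR}+\frac1{\ell\sqrt n}\Big).$$
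If $\sqrt n\,\epsilon_{\rm PS}\epsilon_{\rm OR}\to0$ and $\operatorname{Var}\varphi\ge c$, then $\sqrt n(\hat\tau-\tau)/\hat\sigma$ converges in law to $N(0,1)$. With the features of Section 2.3, this convergence is uniform under Assumption 1 whenever $\Psi\le n^{-1/2-c}$ and $\operatorname{Var}\varphi\ge c$.

**Interpretations.**

*How large must the source be?* If $b/s+a/s'<1/2$, no polynomial source size gives the root-$n$ rate. If $b/s+a/s'>1/2$, the threshold for $\log N/\log n$ is
$$\max\Big\{\frac d{2(\alpha+\beta)},\ \frac d\beta\Big(\frac12-\frac a{s'}\Big),\ \frac d\alpha\Big(\frac12-\frac bs\Big)\Big\}.$$
Above it, Wald intervals are valid. Below it, no estimator is uniformly root-$n$ consistent.

*Comparison with transfer tuned for prediction.* Take $d=10$, $s=s'=6$ and all four exponents equal to 2. Without a useful source, the rate is $n^{-2/5}$. The product of the optimal regression errors is also $n^{-2/5}$, even with unlimited source data. Theorem 2 gives root-$n$ inference as soon as $N\ge n^{5/4+c}$.

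*Tuning and unrelated sources.* The estimator uses none of $\alpha,\beta,a,b,s,s'$, and needs no validation criterion. If the source is equally smooth but unrelated, it still attains $n^{-1/2}+n^{-(\alpha+\beta)/d}$ up to logarithms, which is optimal in that case. No preliminary test of transferability is needed within this family of models.

| Result | Upper bound | Lower bound |
|---|---|---|
| Theorems 1 and 2 | Appendix A | Appendix B |
| Theorem 3 and Proposition 1 | Appendix C | Appendix B |

## 4 Sources with Uneven Coverage

We now drop Assumption 2 and take $s=s'=d$. Fix reference laws $\nu,\mu$ on the cube, possibly mutually singular. Let $\mathcal R_{\nu,\mu}$ be the minimax risk under Assumption 1 when $dP_T/d\nu$ and $dP_S/d\mu$ lie in $[1/\kappa,\kappa]$.

The radius $r_\nu(x;n)=\min\{r:\nu(B(x,r))\ge1/n\}$ is the typical distance from $x$ to the nearest of $n$ draws from $\nu$. Put $h=r_\nu(\cdot;n)$ and $\underline h=\min\{h,r_\mu(\cdot;N)\}$, and define
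$$\Psi_{\nu,\mu}(n,N)=\int\big(h^b+\underline h^\beta\big)\big(h^a+\underline h^\alpha\big)\,d\nu.$$

**Assumption 3.** The law $\nu$ has no atoms, and $\nu(B(x,2r))\le C\nu(B(x,r))$ for $x$ in its support. Let $p$ be the vector of monomials of degree less than $\max(a,b)$, starting with 1. For $Q\in\{\nu,\mu\}$ and $0<r\le2$, whenever $B(x,r/2)$ meets the support of $Q$,
$$\int_{B(x,r)}p\Big(\frac{y-x}r\Big)p\Big(\frac{y-x}r\Big)^{\!\top}dQ(y)\succeq c\,Q(B(x,r))\,I.$$

The matrix condition is vacuous when $a,b\le1$, so $\mu$ is then arbitrary. It also holds for doubling laws on boxes with sides bounded below. Indeed, a normalized polynomial is bounded away from zero on a subcube of proportional size.

**Theorem 3 (value of a given source).** Let $t=e^{\sqrt{\log n}}$. For all $\nu,\mu$,
$$\mathcal R_{\nu,\mu}\ge c\big\{n^{-1/2}+t^{-C}\,\Psi_{\nu,\mu}(tn,tN)\big\}.$$
Under Assumption 3, an estimator that does not know $\nu$ or $\mu$ has risk at most
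$$C\big\{n^{-1/2}+\Psi_{\nu,\mu}(n/\ell^{14},N/\ell^{14})\big\}.$$

The bounds agree up to factors $n^{o(1)}$ in the risk and the sample sizes. For uniform $\nu$, direct integration gives two examples.

- If $\mu$ is uniform on $\{x_1\ge\delta\}$ with $n^{-1/d}\le\delta\le1/2$, then $\Psi_{\nu,\mu}\asymp\Psi+\delta n^{-(\alpha+\beta)/d}$.
- If $\mu$ has density proportional to $x_1^\zeta$ with $0\le\zeta<d/(\alpha+\beta)$, then $\Psi_{\nu,\mu}\asymp\Psi$. An unbounded density ratio therefore need not cost more than a bounded one.

The presence of covariate shift itself does have a cost.

**Proposition 1 (price of bounded covariate shift).** Let $\nu=\mu$ be uniform, $a=\alpha\le1$ and $\beta\le1$, and restrict the model to $e_T=e_S$. The minimax risk is at least $n^{-o(1)}N^{-\beta/d}n^{-\alpha/d}$. If also $P_T=P_S$, it is at most $\ell^C(n^{-1/2}+N^{-(\alpha+\beta)/d})$.

With equal covariate laws, the PS oscillations that the source cannot resolve average out. With unequal laws, they can have a nonzero target average over regions where the target outcome is also unresolved.

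## 5 Conclusion and Discussion

Beyond the parametric term, the minimax error of nonparametric TCL is a product of two resolution errors, one for each nuisance. Each is the sum of what the source cannot resolve about the function and what the target cannot resolve about its change.

The results have limitations. The dimension is fixed, and we do not determine the logarithmic or subpolynomial factors. The powers of $\log n$ in our estimators are chosen for the proofs and are too large for small samples. Finally, Assumption 1 concerns functions, so it does not cover sparse differences between neural network weights.

## Appendix A. Non-Asymptotic Guarantee for the Proposed Estimator

### A.1 Guarantee for nuisance estimation with knowledge transfer

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Let $(\psi_i,V_i)$ be i.i.d., with $\psi_i$ of dimension at most $n^C$, $|\psi_i|^2\le1/\lambda$, $\mathbb E\psi_i\psi_i^\top\preceq2I$ and $0\le V_i\le C$. Then the batch average of $V_i\psi_i\psi_i^\top$ is within any fixed operator-norm distance of its mean, except with probability $n^Ce^{-cn_0\lambda}$. In both domains $n_0\lambda\asymp\ell^9$.

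Put $\psi=(\hat\Sigma+\lambda I)^{-1/2}\phi$ and $\Lambda=\lambda(\hat\Sigma+\lambda I)^{-1}$. Apply the inequality to $(\mathbb E\phi\phi^\top+\lambda I)^{-1/2}\phi$. Except with probability $e^{-c\ell^9}$, both pilots satisfy
$$|\psi(x)|^2\le1/\lambda,\qquad \tfrac12I\preceq\mathbb E\psi\psi^\top+\Lambda\preceq2I.\tag{3}$$
All estimates are bounded, so we may condition on such pilots throughout. Let $q=\lceil\ell\rceil$.

**Definition.** A bounded random function $\hat f$ is *$\epsilon$-accurate* for $f$ under $P$ if $\hat f-f=\xi+\rho$, where, for every $x$ and every deterministic function $v$,
$$\mathbb E\xi(x)=0,\qquad \|\xi(x)\|_q\le C\ell^{-4},$$
$$\Big\|\int\xi v\,dP\Big\|_q\le C\omega\|v\|_{L^2(P)},\qquad \mathbb E\int\rho^2dP\le C\epsilon^2.$$

**Lemma 1.** Consider one run of (2). For rough estimation, put $\epsilon_0=0$. For bias correction, suppose the source fits are $\epsilon_0$-accurate under $P_T$. Then the output is $\{\epsilon_0+\mathcal A(f,\lambda)+\omega\}$-accurate under the covariate law $P$ of its own domain.

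**Lemma 2.** Under $P_T$, $\hat o$ is $\epsilon_{\rm PS}$-accurate for $o_T$ and $\hat m$ is $\epsilon_{\rm OR}$-accurate for $m_T$. The two decompositions are independent.

**Lemma 3.** For the features of Section 2.3, $f\in\mathcal H^u_s$ and $1/N\le\lambda\le1$, we have $\mathcal A(f,\lambda)\le C\ell(\lambda^{u/s}+\sqrt\lambda)$.

### A.2 Proofs

**Proof of Lemma 1.** In all four rows of the table,
$$U-Vf(X)=\eta+W\{\xi_0(X)+\rho_0(X)\}.$$
Here $\eta,W$ are bounded functions of the observation, $\mathbb E[\eta\mid X]=0$, and $\xi_0+\rho_0$ is the error of the source fit used in that step. Specifically, $W=0$ for rough estimation, $W=-Df(X)$ for the PS correction, and $W=-D$ for the OR correction.

*Contraction.* Let $\mathbb E_j$ denote the average over batch $j$, and put $M_j=\mathbb E_j[V\psi\psi^\top]+\Lambda$. Clipping ensures that $0\le V\le2/e_0$ and that, given the source fit, $\mathbb E[V\mid X]\ge e_0^2/2$. By (3) and matrix Bernstein, except with probability $e^{-c\ell^9}$,
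$$cI\preceq M_j\preceq(5/e_0)I,\qquad \mathbb E_j\psi\psi^\top\preceq3I.\tag{4}$$
Both matrices always have norm at most $n^C$. Hence the operator norms of $I-\gamma M_j$ and $\mathbb E_j\psi\psi^\top$ have $L^q$ norms at most $1-c$ and $C$, respectively.

The steps are independent. Thus $\Pi_j=(I-\gamma M_J)\cdots(I-\gamma M_{j+1})$ satisfies
$$\big\|\,\|\Pi_j\|_{\rm op}\big\|_q\le(1-c)^{J-j}.\tag{5}$$

*Decomposition.* Let $\vartheta^\circ$ attain $\mathcal A=\mathcal A(f,\lambda)\le C$. Put $f^\circ=\phi^\top\vartheta^\circ$ and $\theta^\circ=(\hat\Sigma+\lambda I)^{1/2}\vartheta^\circ$, and define
$$g_j=\mathbb E_j[\psi(\eta+W\xi_0)],\qquad \zeta=V(f-f^\circ)+W\rho_0,\qquad r_j=\mathbb E_j[\psi\zeta]-\Lambda\theta^\circ.$$
Unrolling (2) gives $\phi^\top\vartheta_J-f=\xi+\rho$, where
$$\xi=\gamma\,\psi^\top\sum_j\Pi_jg_j,\qquad \rho=f^\circ-f+\psi^\top\Big(\gamma\sum_j\Pi_jr_j-\Pi_0\theta^\circ\Big).$$
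Because the source fits are fresh, $\Pi_j$ is independent of $(g_j,r_j)$. Also $\mathbb Eg_j=0$, so $\mathbb E\xi(x)=0$.

*The noise.* Fix a unit vector $w$. Given the source fit, the mean of $w^\top g_j$ is $\int\xi_0\,\mathbb E[W\mid X]\,w^\top\psi\,dP$. It vanishes in a source run. In a target run, its $L^q$ norm is at most $C\omega\asymp\sqrt{q/n_0}$.

By symmetrization and Khintchine's inequality, the centered part has $L^q$ norm at most
$$C\sqrt{q/n_0}\;\big\|\mathbb E_j[(w^\top\psi)^2(\eta+W\xi_0)^2]\big\|_{q/2}^{1/2}\le C\sqrt{q/n_0}.$$
For the last step, condition on the batch and apply Minkowski's inequality with $\sup_x\|\xi_0(x)\|_q\le C$.

Conditioning on $\Pi_j$ and summing (5) now gives $\|w^\top\sum_j\Pi_jg_j\|_q\le C\sqrt{q/n_0}$. By (3), $|\psi(x)|\le\lambda^{-1/2}$ and $|\int\psi v\,dP|\le\sqrt2\|v\|_{L^2(P)}$. Both required bounds on $\xi$ follow.

*The remainder.* We have $\mathbb E\zeta^2\le C(\mathcal A+\epsilon_0)^2$. Also $\mathbb E\zeta^4\le C$, because $\rho_0$ is a bounded function minus $\xi_0$. Moreover,
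$$|\mathbb E_j[\psi\zeta]|^2\le\|\mathbb E_j\psi\psi^\top\|_{\rm op}\,\mathbb E_j\zeta^2,\qquad |\Lambda\theta^\circ|\le\mathcal A.$$
Using (4), and Cauchy–Schwarz on its exceptional event, we get $\mathbb E|r_j|^2\le C(\mathcal A+\epsilon_0+\omega)^2$. Finally, $|\theta^\circ|\le C\mathcal A/\sqrt\lambda$ and $(1-c)^J\le\sqrt\lambda$. Equations (3) and (5) give the bound on $\rho$.

*Clipping.* The clipping interval contains the range of $f$ with a fixed margin $c$. Therefore
$$|\operatorname{clip}(f+\xi+\rho)-f-\xi|\le|\rho|+|\xi|1\{|\xi|>c\}.$$
The last term has second moment at most $C(C\ell^{-4})^q\le1/n$, so it can be absorbed in $\rho$. ∎

**Proof of Lemma 2.** Accuracy under $P_S$ implies accuracy under $P_T$. Indeed, $w=dP_T/dP_S\le\kappa$ and $\|vw\|^2_{L^2(P_S)}\le\kappa\|v\|^2_{L^2(P_T)}$. Lemma 1 therefore applies to both steps. The claim for $\hat m$ follows by addition.

For $\hat o$, let $f=o_T/o_S$. Let $\xi_0+\rho_0$ and $\xi_1+\rho_1$ be the independent errors of its source and correction factors. Then
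$$\hat o-o_T=\big[(o_S+\xi_0)\xi_1+f\xi_0\big]+\big[\rho_0\xi_1+\hat o_S\rho_1+f\rho_0\big].$$
By independence, the first bracket has mean zero and pointwise $L^q$ norm $O(\ell^{-4})$. To bound its integral against $v$, condition on $\xi_0$ in the first summand. Minkowski's inequality shows that $\|(o_S+\xi_0)v\|_{L^2(P_T)}$ has $L^q$ norm at most $C\|v\|_{L^2(P_T)}$.

The second bracket has integrated second moment $O(\epsilon_{\rm PS}^2)$, by independence and the boundedness of $\hat o_S$. The PS and OR fits use disjoint batches, which proves the last claim. ∎

**Proof of Lemma 3.** Regard $f$ as a function of $s$ coordinates. Multiply it by a smooth cutoff equal to one on the unit cube, and extend it with period 4. Jackson's theorem gives trigonometric polynomials $f_j$ of coordinate degree at most $2^j$ with uniform error $C2^{-ju}$.

Set $f_{-1}=0$. By Parseval's identity, $f_j-f_{j-1}$ has a coefficient vector in block $j$ of norm at most $C\sqrt\ell\,2^{j(s/2-u)}$. Sum up to the largest $j$ with $2^{js}\le1/\lambda$. The approximation error is $O(\lambda^{u/s})$, and the full coefficient vector has norm at most $C\ell(1+\lambda^{u/s-1/2})$. ∎

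**Proof of Theorem 2.** Split the integral in (1) as
$$\int e_T\,\xi_o(\hat m-m_T)\,dP_T+\int e_T\,\rho_o\xi_m\,dP_T+\int e_T\,\rho_o\rho_m\,dP_T.$$
Condition on the OR fit in the first term and on the PS fit in the second. Use Cauchy–Schwarz in the third. By Lemma 2, the expected absolute value of the sum is at most
$$C\{\omega(\ell^{-4}+\epsilon_{\rm OR})+\omega\epsilon_{\rm PS}+\epsilon_{\rm PS}\epsilon_{\rm OR}\}\le C\{\epsilon_{\rm PS}\epsilon_{\rm OR}+1/(\ell\sqrt n)\}.$$

The fitted and true summands differ in $L^2$ by at most $C(\ell^{-4}+\epsilon_{\rm PS}+\epsilon_{\rm OR})$. The centered average of this difference over the evaluation sample is smaller by a factor $O(n^{-1/2})$. Replacing the evaluation average of $\varphi$ by its full-sample average costs $O(\ell^{-3/2}n^{-1/2})$. This proves the expansion.

Since $\epsilon_{\rm PS},\epsilon_{\rm OR}\ge\omega$, the condition $\sqrt n\,\epsilon_{\rm PS}\epsilon_{\rm OR}\to0$ forces both to vanish. Thus $\hat\sigma^2$ is consistent. The Berry–Esseen theorem for the bounded variables $\varphi_i$ gives normality.

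Under Assumption 1, exponentiation changes only the Hölder constants, so Lemma 3 gives
$$\epsilon_{\rm PS}\epsilon_{\rm OR}\le\ell^C(\Psi+n^{-1/2-c}).$$
This proves the final claim, and also the upper bound in Theorem 1. ∎

## Appendix B. Lower Bounds

### B.1 A two-level construction

**Lemma 4.** For each integer $k\ge1$, there is a random pair $(G,\chi)\in[g,1]\times\{\pm1\}$ with
$$\mathbb E[\chi G^u]=0\quad(u=0,\dots,k-1),\qquad \varrho:=\mathbb E[g\chi/G]\in(0,1].$$
One may take either (i) $g=(k+1)^{-2}$ and $\varrho\ge\frac12(k+1)^{-3}$, or (ii) $g=4/5$ and $\varrho\ge e^{-Ck}$.

Fix laws $\nu,\mu$ and $t\ge4$. Consider finitely many disjoint *blocks* $Q_j$ and disjoint *cells* $Q_{jl}\subset Q_j$ with
$$\nu(Q_j)\le\frac1{tn},\quad \mu(Q_{jl})\le\frac1{tN},\quad \nu\Big(\bigcup Q_j\Big)\le\frac1{16},\quad \mu\Big(\bigcup Q_{jl}\Big)\le\frac1{16}.\tag{6}$$

A *pattern* is a family of smooth $[0,1]$-valued bumps with disjoint supports, all rescaled to one width $r$. There are two types.

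- A *coarse* pattern has one bump $\Gamma_j$ per block, vanishing $\nu$-a.e. outside it. These bumps depend on the first $s$ coordinates for the PS, or the first $s'$ for the OR. Its *height* is $cr^b$ for the PS and $cr^a$ for the OR.
- A *fine* pattern has one bump $\Gamma_{jl}$ per cell, vanishing $(\nu+\mu)$-a.e. outside it. Its height is $cr^\beta$ for the PS and $cr^\alpha$ for the OR.

Choose a PS pattern of height $\epsilon$ and an OR pattern of height $\epsilon'$. Let $E$ be a set on which the bumps of each pattern sum to one.

**Lemma 5.** Suppose $N(2/t)^{k-1}\le1/4$. There is a family of models satisfying Assumption 1 on which every estimator has worst-case risk at least
$$c\{n^{-1/2}+g^3\varrho^3\epsilon\epsilon'\nu(E)\}.$$
In this family:

- $dP_T/d\nu$ and $dP_S/d\mu$ lie in $[\frac38g^3,2]$;
- $P_T\le4P_S$ if $\nu=\mu$ and each block is the union of its cells;
- $e_T=e_S$ if the PS pattern is fine.

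### B.2 Proofs

**Proof of Lemma 4.** Given nodes $G_0,\dots,G_k$, let $w_i=\prod_{j\ne i}G_j/(G_j-G_i)$ be the Lagrange weights for evaluation at zero. Take $(G,\chi)=(G_i,\operatorname{sign}w_i)$ with probability $|w_i|G_i/w$, where $w=\sum_i|w_i|G_i$. Interpolation gives the vanishing moments and $\varrho=g/w$.

For (i), put $K=k+1$ and use the nodes $(i/K)^2$, $1\le i\le K$. Their weights have absolute values $2K!^2/\{(K-i)!(K+i)!\}\le2$.

For (ii), use $G_i=(4k+i)/(5k)$. Then $\sum_i|w_i|\le(10k)^k/k!\le(10e)^k$. ∎

**Proof of Lemma 5.** Take $Y_0=0$ and $Y_1\in\{\pm1\}$, and let $o,m$ refer to the treated arm. The term $n^{-1/2}$ follows from Le Cam's two-point bound with $P_T=\nu$, $P_S=\mu$, $e=1/2$, $m_S=0$ and constant $m_T=\pm cn^{-1/2}$.

*The priors.* Define two priors, indexed by $\pm$, that are independent across blocks. In a block, draw $(G,\chi)$ from Lemma 4 and an independent uniform sign $\sigma$. Put $\sigma'=\pm\chi\sigma$.

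Given these variables, draw independently for each cell:

- copies $(H_l,\chi_l)$ and $(H_l',\chi_l')$ of $(G,\chi)$;
- signs $\sigma_l$ and $\sigma_l'$ with means $g\sigma/G$ and $g\sigma'/G$.

Put $A_l=g\sigma_l\chi_l/H_l$ and $A_l'=g\sigma_l'\chi_l'/H_l'$. The block contributes $(g\sigma/G)\Gamma_j$ to a function $F$ if the PS pattern is coarse, and $\sum_lA_l\Gamma_{jl}$ if it is fine. Define $F'$ in the same way from the OR pattern and the primed variables. Set
$$o_T=1+\epsilon F,\qquad m_T=\epsilon'F'.$$
Take $o_S=o_T$ for a fine PS pattern and $o_S=1$ for a coarse one. Similarly, take $m_S=m_T$ or $m_S=0$. All amplitudes lie in $[-1,1]$, so Assumption 1 and overlap hold when the constant in the heights is small.

*The observation laws.* Specify the following densities.

| | $(Z,Y)=(0,0)$ | $(Z,Y)=(1,y)$, $y=\pm1$ |
|---|---|---|
| Target on $Q_j$, relative to $\nu$ | $g^2G\,o_T/4$ | $g^2G(1+y\,m_T)/8$ |
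| Source on $Q_{jl}$, relative to $\mu$ | $H_lH_l'\,o_S/2$ | $H_lH_l'(1+y\,m_S)/4$ |

For $\epsilon\le1/2$, the covariate densities in the two rows lie in $[\frac38g^3,\frac58g^2]$ and $[\frac34g^2,\frac54]$. Elsewhere $e=1/2$ and $m=0$, and we use the constant covariate density that makes the total mass one. By (6), it lies in $[1/2,2]$. The three listed properties follow.

*Revealing labels.* Give a target observation the label $j$ with probability $2\nu(Q_j)$, and no label with the remaining probability. Given label $j$, draw from the subprobability density in the first row divided by $2\nu(Q_j)$. With the leftover probability, or when there is no label, draw from the fixed conditional law outside the blocks. This reproduces the target law. Generate source observations in the same way, using labels $(j,l)$ with probabilities $2\mu(Q_{jl})$.

Revealing the labels can only help the statistician, and their law does not depend on the parameters. By (6), the probability that some label occurs at least $k$ times is at most
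$$\sum_j\{2n\nu(Q_j)\}^k+\sum_{j,l}\{2N\mu(Q_{jl})\}^k\le N(2/t)^{k-1}\le\tfrac14.$$

*Indistinguishability.* Suppose every label occurs fewer than $k$ times. The marginal likelihood factors over blocks, so fix one block.

The likelihood of a target observation with this label is affine in $G,\sigma,\sigma',GA_l,GA_l'$. That of a source observation with label $(j,l)$ is affine in $H_lH_l'$, $\sigma_l\chi_lH_l'$ and $H_l\sigma_l'\chi_l'$. Both statements also hold for the leftover probabilities. The block likelihood is therefore a linear combination of monomials
$$G^u\sigma^v\sigma'^{\,v'}\prod_l\big[(GA_l)^{p_l}H_l^{u_l}(\sigma_l\chi_l)^{v_l}\big]\big[(GA_l')^{p_l'}H_l'^{\,u_l'}(\sigma_l'\chi_l')^{v_l'}\big],$$
where $u+\sum_l(p_l+p_l')<k$ and $u_l,u_l'<k$.

Given $(G,\sigma,\sigma')$, the brackets are independent. The conditional mean of an unprimed bracket is:

- a constant times $G^{p_l}$, if $p_l+v_l$ is even;
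- a constant times $\sigma G^{p_l-1}$, if $p_l+v_l$ is odd and $p_l\ge1$;
- zero, if $p_l=0$ and $v_l$ is odd, because $\mathbb E[\chi_lH_l^{u_l}]=0$.

The same holds for primed brackets. No negative power of $G$ survives, so each monomial reduces to a constant times $G^w\sigma^v\sigma'^{\,v'}$, with new exponents and $0\le w<k$.

If $v'$ is even, its mean is the same under both priors. If $v'$ is odd, its mean contains the factor $\mathbb E[\chi G^w]=0$. The two marginal likelihoods are thus equal, and the total variation distance between the two mixtures is at most $1/4$.

*Separation.* The ACE is
$$\tau=\sum_j\int_{Q_j}\frac{g^2G}2\Big(1+\frac{\epsilon F}2\Big)\epsilon'F'\,d\nu.$$
Given $(G,\sigma,\sigma')$, the functions $F$ and $F'$ are independent on the block. Their means are $(g\sigma/G)\bar F$ and $(g\sigma'/G)\bar F'$. Here $\bar F$ is the sum of the PS bumps, multiplied by $\varrho$ if the pattern is fine, and $\bar F'$ is defined likewise.

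Hence $\mathbb E[GF']=0$ and $\mathbb E_\pm[GFF']=\pm g\varrho\bar F\bar F'$. It follows that $\mathbb E_\pm\tau=\pm\Delta$, where
$$\Delta\ge\tfrac14g^3\varrho^3\epsilon\epsilon'\nu(E),\qquad \operatorname{Var}_\pm\tau\le\sum_j\nu(Q_j)^2\le1/n.$$

If $\Delta<8n^{-1/2}$, the two-point bound suffices. Otherwise, Chebyshev's inequality gives $\pm\tau\ge\Delta/2$ with probability at least $15/16$. Under one of the priors, the sign of any estimator misidentifies the prior with probability at least $3/8$. Its risk is then at least $c\Delta$. ∎

**Proof of the lower bound in Theorem 1.** Use Lemma 4(i) with $t=4$ and $k=\lceil C\ell\rceil$. Take the PS pattern coarse if $n^{-b/s}>N^{-\beta/d}$, and fine otherwise. Since $b\ge\beta$, the first case implies $n^{-1/s}>N^{-1/d}$. Choose the OR pattern in the same way.

Place $n$ groups of $\lceil N/n\rceil$ distinct points in $[0,1/2]^d$, as follows.

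- If both patterns are fine, use a grid of spacing $cN^{-1/d}$, grouped arbitrarily.
- If only the PS pattern is coarse, take $n$ slabs of width and mutual separation $cn^{-1/s}$ in the first $s$ coordinates. Each contains enough points of a grid of spacing $c'N^{-1/d}$ to form one group. The case where only the OR pattern is coarse is symmetric.
- If both are coarse, choose $n$ centers that are $cn^{-1/s}$-separated in the first $s$ coordinates and $cn^{-1/s'}$-separated in the first $s'$. A greedy choice works, since each center excludes volume at most $4c/n$. Put each group arbitrarily close to its center.

The groups are the blocks and the points are the cells. Let $\nu=\mu$ spread mass $1/16$ uniformly over the points and put the rest at $(1,\dots,1)$. Then (6) holds.

The separations allow bumps that equal one on their block or cell, with $\epsilon\epsilon'\ge c\Psi$. Since $g^3\varrho^3\ge\ell^{-C}$, Lemma 5 completes the proof. ∎

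**Proof of the lower bounds in Theorem 3 and Proposition 1.** Use Lemma 4(ii) with $t=e^{\sqrt\ell}$ and $k=\lceil C\sqrt\ell\rceil$. Then $\frac38g^3>1/6$ and $\varrho\ge t^{-C}$.

Define $h,\underline h$ at $(tn,tN)$. Let $\Psi'$ be any of the four integrals obtained by expanding $\Psi_{\nu,\mu}(tn,tN)$. We may assume $\Psi'\ge n^{-1/2}$. A factor involving $h$ selects a coarse pattern, and a factor involving $\underline h$ selects a fine one. If both are coarse, omit the cells and all conditions on $\underline h$ below.

Points where a radius appearing in $\Psi'$ is below $n^{-1/\min(\alpha,\beta)}$ contribute at most $1/n$. By pigeonholing, there are dyadic $r\ge\underline r$ such that
$$E=\{2r<h\le4r,\ \ 2\underline r<\underline h\le4\underline r\}$$
satisfies $\epsilon\epsilon'\nu(E)\ge c\Psi'/\ell^2$. Here coarse bumps have width $r$ and fine bumps have width $\underline r$.

Take the dyadic cubes of side $r$ that meet $E$, and their dyadic subcubes of side $\underline r$ that meet $E$. Their concentric triples will be the blocks and cells. The definition of the radii gives the first two bounds in (6).

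At each level, keep the residue class modulo 3 that carries the most mass of $E$. The triples are then disjoint. Divide them into at most 33 groups of mass at most $1/16$, using $\nu$ for blocks and $\mu$ for cells, and again keep the best group. Now (6) holds, and a constant fraction of $\nu(E)$ remains.

Choose bumps equal to one on the retained cubes and supported in their triples. Lemma 5 gives risk at least $ct^{-C}\Psi'$. Taking the largest of the four integrals proves the bound in Theorem 3. Taking $\int\underline h^\beta h^a\,d\nu$ proves the bound in Proposition 1, since its PS pattern is fine. ∎

## Appendix C. Guarantee under Uneven Coverage

### C.1 The local estimator

In this appendix, take $J=\lceil\ell^6\rceil$ and $\gamma=\ell^{-4}$. Form five target batches of size $\lfloor n/\ell\rfloor$: one pilot, and one for each arm and nuisance. Form $4J+5$ source batches of size $\lfloor N/\ell^7\rfloor$, one of which is a pilot.

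Let $R_T(x)$ and $R_S(x)$ be the sup-norm distances from $x$ to the $8J$-th nearest pilot point in each domain. A fit at $x$ uses the first $J$ observations of its batch in $B(x,r)$, where $r$ is twice the radius for that domain. With $p_j=p((X_j-x)/r)$, it returns the first coordinate of $\theta_J$, where
$$\theta_j=\theta_{j-1}+\gamma p_j(U_j-V_jp_j^\top\theta_{j-1}),\qquad\theta_0=0.\tag{7}$$
A zero radius can occur only at a source atom. Assumption 3 allows this only if $p\equiv1$.

If $R_S(x)\le R_T(x)$, carry out both steps of Section 2.3 with this solver and no clipping. Each source fit uses its own batch. Otherwise, apply the rough estimation equations directly to the target batch.

Average the doubly robust summands over the remaining target observations, and truncate the result to $[-2,2]$. Return zero if a required ball has too few observations.

**Lemma 6.** Suppose the triples $(X_j,U_j,V_j)$ in (7) are i.i.d., with $\mathbb E[U^2+V^2]\le C$, $\mathbb E[V\mid X]\ge c$ and $\mathbb Epp^\top\succeq cI$. Then the output has variance at most $C\gamma$. For $f\in\mathcal H^u$ with $u\le\max(a,b)$, its bias for $f(x)$ is at most
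$$C\big\{r^u+\mathbb E\big|\mathbb E[U-Vf(X)\mid X]\big|+1/n\big\}.$$

### C.2 Proofs

**Proof of Lemma 6.** Put $M=\mathbb E[Vpp^\top]\succeq cI$, $\theta^*=M^{-1}\mathbb E[pU]$ and $\delta_j=\theta_j-\theta^*$. Then $|\theta^*|\le C$, and
$$\mathbb E\delta_j=(I-\gamma M)\mathbb E\delta_{j-1},\qquad \mathbb E|\delta_j|^2\le(1-c\gamma)\mathbb E|\delta_{j-1}|^2+C\gamma^2.$$
Since $\gamma J\ge\ell^2$, we get $|\mathbb E\delta_J|\le1/n$ and $\mathbb E|\delta_J|^2\le C\gamma$.

Let $p^\top\theta^f$ be the Taylor polynomial of $f$ at $x$. The bias bound follows from $\theta^*-\theta^f=M^{-1}\mathbb E[p(U-Vp^\top\theta^f)]$. ∎

**Proof of the upper bound in Theorem 3.** We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/n$, every batch, of size $n_0$ and law $P$, and every ball $B$ satisfy
$$\tfrac12n_0P(B)-C\ell\le\#\{i:X_i\in B\}\le2n_0P(B)+C\ell.$$
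On this event, every required ball contains at least $J$ observations.

Condition on pilots satisfying these bounds, and extend each other training batch to an infinite i.i.d. sequence. It suffices to analyze the resulting estimator. The observations falling in a region are now i.i.d. from the conditional law, and the subsequences in disjoint regions are independent.

*Geometry.* Define $h,\underline h$ at $(n/\ell^{14},N/\ell^{14})$. For $x$ in the support of $\nu$, the pilot bounds and doubling give
$$c\ell^7/n\le P_T(B(x,R_T(x)))\le P_T(B(x,16R_T(x)))\le C\ell^7/n.\tag{8}$$
Doubling also gives $\nu(B(x,r))\ge cr^C$ for $r\le1$, so $R_T(x)\le n^{-c}$.

Put $B_x=B(x,2R_T(x))$. For $y\in B_x$, (8) implies $R_T(x)\le h(y)$. The source pilot bounds imply $R_S(y)\le r_\mu(y;N/\ell^{14})$.

The function $R_S$ is 1-Lipschitz. Hence, if $R_S(x)\le R_T(x)$, then
$$R_S(y)\le3R_T(x)\quad\text{and}\quad R_S(y)\le3\underline h(y)\qquad(y\in B_x).\tag{9}$$

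*Bias.* By Lemma 6, the source PS fit at $y$ has bias $O(R_S(y)^\beta+1/n)$. By (9), its mean is bounded away from zero wherever it is used. Lemma 6 therefore applies to the correction step as well.

Put $K_x=\frac12\{\delta_x+P_T(\cdot\mid B_x)\}$, where $\delta_x$ is the point mass at $x$. The source and correction factors are independent, so
$$|\mathbb E\hat o(x)-o_T(x)|\le C\int\{R_T(x)^b+\underline h(y)^\beta\}\,dK_x(y)+C/n.$$
This also holds when the source is not used, because then $R_T(x)\le\underline h(x)$ and $o_T$ has smoothness $\beta$. The same bound holds for $\hat m$ with exponents $a,\alpha$.

For fixed $x$, both integrands are increasing in $\underline h(y)$. By Chebyshev's association inequality, the product of their integrals is at most
$$\int(h^b+\underline h^\beta)(h^a+\underline h^\alpha)\,dK_x.$$

Next, $\int K_x\,dP_T(x)\le CP_T$. To see this, fix $y$. Among support points $x$ with $y\in B_x$, choose $x_0$ whose radius is at least half the supremum. All these points lie in $B(x_0,6R_T(x_0))$. By (8), their total mass is at most $C\inf_xP_T(B_x)$, as required.

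The fits $\hat o$ and $\hat m$ are independent. Thus the mean of (1) is at most $C\Psi_{\nu,\mu}(n/\ell^{14},N/\ell^{14})+C/n$ in absolute value.

*Variance.* Both fits have pointwise mean squared error $O(\gamma)$. The integrand in (1) therefore has second moment $O(\gamma^2)$. By (9), its value at $x$ uses only observations in $B(x,8R_T(x))$.

For two independent target points, these balls intersect with probability at most $C\ell^7/n$, by (8) and symmetry. Hence (1) has variance at most $C\gamma^2\ell^7/n\le C/n$. Finally, the fitted summands have bounded second moments, so the evaluation average contributes an error $O(n^{-1/2})$. ∎

**Proof of the upper bound in Proposition 1.** Partition the cube into cubes $Q$ of volume of order $\ell^2/N$. For each arm, let $\hat w_Q$ be the position of the first observation with $D=1$ among the source observations in $Q$. All these observations exist except with probability $O(1/n)$, so we may again extend the source sample indefinitely.

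The $\hat w_Q$ are then independent geometric variables with means $1/\bar e_Q$, where $\bar e_Q$ is the $P_S$-average of $e$ on $Q$. Estimate $\mathbb E_TY_z$ by the target average of $DY\hat w_{Q(X)}$, truncated to $[-1,1]$.

Before truncation, the variance is $O(1/n+\ell^2/N)$. Because $P_T=P_S$, the bias equals
$$\sum_Q\int_Q\Big(\frac e{\bar e_Q}-1\Big)\{m_T-m_T(x_Q)\}\,dP_T$$
for any points $x_Q\in Q$. This is $O\{(\ell^2/N)^{(\alpha+\beta)/d}\}$. ∎
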